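\documentclass[draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\one}{{\mathbf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Near-Optimality for Myopic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the algorithm of Ornik, Israel, and Topcu for steering an unknown control-affine system during a single run. Their main theorem bounds how far the applied input falls short of the one that is best at the same instant. We prove that theorem in half a page, with no auxiliary results. The proof compares the learned model directly with the true dynamics at the moment when performance is evaluated, so that all the errors caused by the motion of the state are contained in one affine map. The algorithm and the hypotheses are unchanged, and the resulting bound is smaller than the original one. Separately, we show by examples that for short probing times the new bound is optimal up to an absolute constant.
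\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} vehicle that is damaged in operation may have to be steered before there is time to identify its new dynamics. Ornik, Israel, and Topcu \cite{OIT17} proposed {\em myopic control} for this situation. Their controller tries a few small variations of its current input, fits an affine model to the observed velocities, switches to the input that the model rates most highly, and starts again. Their main result \cite[Theorem 18]{OIT17} states that, at every time after the first such cycle, the applied input is optimal for the true system up to an explicit error.

This guarantee supports several later works. Ge, Ornik, and Topcu \cite{GOT18} allow imperfect state observations, and build their bound on the learning estimate of \cite{OIT17}. Meng, Shafa, Wei, and Ornik \cite{MSWO24} quote the same estimate and adapt the final bound in order to steer an unknown system toward provably reachable states, an approach continued in \cite{SMO25}. These papers use the original analysis, and we know of no alternative to it. Other guarantees for control from a single trajectory \cite{DVGPT20,VIT22} concern different algorithms. The work \cite{OIT17} also has a journal version \cite{OCIT20}; our statement numbers and comparisons refer only to the arXiv text.

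The original proof passes through a three-part lemma, a theorem on the accuracy of learning, a theorem that transfers approximate optimality from one trajectory to another, and a corollary. The reason for this length is that a measured velocity is related to the true dynamics at three states in turn: the end of the measurement, the end of the cycle, and the present state. We use only the present state. The controller did not know that state when it built its model, but nothing prevents the analysis from using it. The difference between the model and the present dynamics is an affine map, and one integral estimate shows that it is small at the tested inputs. It is therefore small at all inputs, and the theorem follows from one chain of inequalities.

The tools are elementary and are not claimed as new. The speed bound, the use of affinity in the input, and the treatment of the probing perturbation come from \cite{OIT17}. The amplification of data errors by difference quotients is familiar from derivative-free optimization; see, e.g., \cite{BCCS19}. The fact that optimizing a uniform approximation loses at most twice the approximation error is standard in empirical risk minimization \cite[Ch.~8]{DGL96}. Both facts are derived where they are used. Our contribution is the direct comparison that makes the intermediate results unnecessary, together with the sharper bound and the examples that match it.

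Section \ref{probdef} gives the hypotheses, and Section \ref{algov} recalls the algorithm. Section \ref{bounds} states the bounds and compares the two proofs. Sections \ref{future} and \ref{conc} close the paper. The complete proof of the main theorem is in Appendix \ref{proofs}. The examples, which that proof does not use, are in Appendix \ref{examples}.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $e_1,\ldots,e_m$ for the coordinate vectors of $\RR^m$, and $\one$ for their sum. Superscripts enumerate inputs, so that $u^j_i$ is the $i$-th component of the input $u^j$.

\section{Problem Definition}
\label{probdef}

The setting is that of \cite{OIT17}. Let $m\geq 1$ and $\cU=[-1,1]^m$, and let the system
\begin{equation}
\label{sys}
\dot x=v_x(u):=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad u\in\cU,
\end{equation}
evolve on a set $\cX\subseteq\RR^n$. The vector fields $f,g_1,\ldots,g_m$ are unknown to the controller. Each is bounded in norm by $M_0$ and is $M_1$-Lipschitz on $\cX$. Hence, for $x,y\in\cX$ and $u\in\cU$,
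\begin{equation}
\label{reg}
\|v_x(u)\|\leq (m+1)M_0,\qquad \|v_y(u)-v_x(u)\|\leq (m+1)M_1\|y-x\|.
\end{equation}

The objective is encoded by a {\em goodness function} $G:\cF\times\RR^n\to\RR$, where $\cF$ is the set of continuous paths $[0,T]\to\cX$ with any $T\geq 0$. The number $G(\psi,w)$ rates the velocity $w$ as a continuation of the history $\psi$.

\begin{definition}[{\cite[Definition 14]{OIT17}}]
\label{lip}
We call $L$ a {\em Lipschitz constant} of $G$ if
$$|G(\psi,w)-G(\psi',w')|\leq L\Big(|T-T'|+\max_{0\leq s\leq\min(T,T')}\|\psi(s)-\psi'(s)\|+\|w-w'\|\Big)$$
whenever $\psi,\psi'\in\cF$ have domains $[0,T]$, $[0,T']$ and $w,w'\in\RR^n$.
\end{definition}

Let $u^+$ be a right-continuous, piecewise-constant control law, and let $\phi$ be its trajectory from an initial state $x_0\in\cX$. Its {\em suboptimality} at time $t$ is
\begin{equation}
\label{gap}
\Gamma(t)=\max_{u\in\cU}G\big(\phi|_{[0,t]},v_{\phi(t)}(u)\big)-G\big(\phi|_{[0,t]},v_{\phi(t)}(u^+(t))\big).
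\end{equation}
The quantity estimated in \cite[Theorem 18]{OIT17} is $|\Gamma(t)|$, with the velocities written there as right derivatives of trajectories. Since $u^+(t)\in\cU$, we have $\Gamma(t)\geq 0$, so only an upper bound is needed.

\section{Learn-Control Algorithm}
\label{algov}

Fix a probing time $\varepsilon>0$ and a perturbation size $0<\delta\leq 1$. Time is divided into cycles of length
$$h=(m+1)\varepsilon.$$

\begin{algorithm}[{\cite[Algorithm 10]{OIT17}}]
\label{alg}
Start with $u^*=0$. For $t_0=0,h,2h,\ldots$, perform the following cycle.
\begin{enumerate}[1.]
\item Set $u^0=u^*$ and $u^j=u^0\pm\delta e_j$ for $j=1,\ldots,m$, with any signs for which $u^j\in\cU$.
\item For $j=0,\ldots,m$, apply $u^j$ on the interval $I_j=[t_0+j\varepsilon,t_0+(j+1)\varepsilon)$.
\item Let $\tilde v:\RR^m\to\RR^n$ be the affine map with
$$\tilde v(u^j)=\frac{\phi(t_0+(j+1)\varepsilon)-\phi(t_0+j\varepsilon)}{\varepsilon},\qquad j=0,\ldots,m.$$
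\item Replace $u^*$ by any maximizer of $u\mapsto G(\phi|_{[0,t_0+h]},\tilde v(u))$ on $\cU$.
\end{enumerate}
\end{algorithm}

Admissible signs exist because $\delta\leq 1$, and a maximizer exists by compactness. The inputs $u^0,\ldots,u^m$ are affinely independent, so step 3 determines $\tilde v$ uniquely. In \cite{OIT17} the same map is written in barycentric coordinates. From now on, $u^+$ and $\phi$ are the control law and the trajectory of a run of Algorithm \ref{alg}.

\section{Performance Bounds}
\label{bounds}

\subsection{Near-Optimality}

The idea is as follows. At any time $t\geq h$, the model in use was built from measurements that are at most two cycles old. The state has moved by $O(\varepsilon)$ since then, so they are also measurements of the {\em present} dynamics, with error $O(\varepsilon)$. Extrapolating from inputs that are $\delta$ apart enlarges this error to $O(\varepsilon/\delta)$. Thus, the controller has maximized a uniform approximation of the function that it should be maximizing at time $t$. Appendix \ref{proofs} inserts the constants and obtains the following result.

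\begin{theorem}
\label{main}
If $G$ has Lipschitz constant $L$, then every run of Algorithm \ref{alg} satisfies, for all $t\geq (m+1)\varepsilon$,
\begin{equation}
\label{new}
0\leq\Gamma(t)\leq 2L(m+1)\varepsilon+4LM_0M_1(m+1)^3\left(1+\frac{4m}{\delta}\right)\varepsilon+LM_0\delta.
\end{equation}
\end{theorem}

Enlarging the constants gives the main theorem of \cite{OIT17} in its original form.

\begin{corollary}[{\cite[Theorem 18]{OIT17}}]
\label{orig}
Under the same hypotheses, for all $t\geq(m+1)\varepsilon$,
\begin{equation}
\label{old}
|\Gamma(t)|\leq 6L(M_0+1)(M_1+1)(m+1)^3\left(1+\frac{4m\sqrt m}{\delta}\right)\varepsilon+LM_0(m+1)\delta.
\end{equation}
\end{corollary}

\begin{remark}
Three parts of the original argument are no longer needed.
\begin{enumerate}[(i)]
\item The model is never compared with the dynamics at the end of a probe or of a cycle. The three successive comparisons in \cite[Lemma 12(ii), Lemma 12(iii), Theorem 15]{OIT17} are replaced by the single estimate \eqref{nodes}.
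\item The barycentric coefficients in \cite[Theorem 13]{OIT17} are neither computed nor estimated. The slopes of the error map give \eqref{cube} directly.
\item Optimality is not transferred between states, and the two optimal values are not compared from both sides, which is done by contradiction in \cite[Theorem 15]{OIT17}. The one-sided chain \eqref{chain} suffices, and it also covers the perturbation treated in \cite[Corollary 17]{OIT17}.
\end{enumerate}
The direct comparison may look wasteful, because the motion during the current cycle is now also amplified by the extrapolation. However, the data are already up to one cycle old when the model is built, so a second cycle costs only a factor of two.
\end{remark}

\subsection{Sharpness}

The three terms of \eqref{new} account for the change of the objective during a cycle, the error of the model, and the cost of probing. In passing from \eqref{old} to \eqref{new}, the coefficient of $\varepsilon/\delta$ drops from order $m^{9/2}$ to order $m^4$, and the coefficient of $\delta$ becomes independent of $m$. The next result, proved in Appendix \ref{examples}, shows that a longer argument could not improve these orders.

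\begin{theorem}
\label{sharp}
Let $L,M_0,M_1>0$, and suppose that $(m+1)\varepsilon\leq M_0$ and $M_1(m+1)^3\varepsilon\leq\delta\leq 1$. For each of the numbers
\begin{equation}
\label{lower}
L(m+1)\varepsilon,\qquad \frac{LM_0M_1m^4\varepsilon}{8\delta},\qquad LM_0\delta,
\end{equation}
there are a system as in Section \ref{probdef} with $n\leq 2$, a goodness function with Lipschitz constant $L$, and a run of Algorithm \ref{alg} in which $\Gamma(t)$ is at least that number at some time $t\geq(m+1)\varepsilon$.
\end{theorem}

Since $4(m+1)^3(1+4m/\delta)\leq 160m^4/\delta$, each term of \eqref{new} is at most an absolute constant times the corresponding number in \eqref{lower}. In this range of parameters, the worst-case suboptimality of the algorithm is therefore, up to absolute constants,
$$L\left(m\varepsilon+M_0M_1m^4\frac{\varepsilon}{\delta}+M_0\delta\right).$$

\section{Future Work}
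\label{future}

Theorem \ref{sharp} concerns Algorithm \ref{alg} only. In the example for the term $\varepsilon/\delta$, the controller mistakes a steady drift of the dynamics for the effect of its own perturbations. It is natural to ask how much of this error another probing schedule could cancel when the dynamics are merely Lipschitz. We have also not determined the best absolute constants in \eqref{new}.

\section{Conclusion}
\label{conc}

The near-optimality of myopic control follows from one comparison between the learned model and the present dynamics. This comparison proves the theorem of \cite{OIT17} under its original hypotheses and, for short probing times, gives the correct order of the worst-case error.

\appendices

\section{Proof of Near-Optimality}
\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $t\geq h$ and put $x=\phi(t)$. Let $[\tau-h,\tau)$ be the last completed cycle, so that $\tau\leq t<\tau+h$. Let $u^j$, $I_j$, and $\tilde v$ belong to that cycle, and let $u^*$ be the maximizer chosen at its end. Consider the affine map $E=\tilde v-v_x$.

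For $s\in I_j$ we have $|t-s|\leq 2h$, so the first bound in \eqref{reg} gives $\|\phi(s)-x\|\leq 2h(m+1)M_0$. As $\tilde v(u^j)$ is the mean velocity on $I_j$, the second bound in \eqref{reg} gives
\begin{equation}
\label{nodes}
\|E(u^j)\|=\bigg\|\frac1\varepsilon\int_{I_j}\big(v_{\phi(s)}(u^j)-v_x(u^j)\big)\,ds\bigg\|\leq 2M_0M_1(m+1)^3\varepsilon=:\rho,\qquad j=0,\ldots,m.
\end{equation}
The $m$ partial derivatives of $E$ are the constant vectors $\pm(E(u^j)-E(u^0))/\delta$, of norm at most $2\rho/\delta$. Every $u\in\cU$ differs from $u^0$ by at most $2$ in each coordinate. Hence,
\begin{equation}
\label{cube}
\|E(u)\|\leq(1+4m/\delta)\rho\qquad\text{for all }u\in\cU.
\end{equation}

Let $J(u)=G(\phi|_{[0,t]},v_x(u))$ and $\tilde J(u)=G(\phi|_{[0,\tau]},\tilde v(u))$. The two histories agree on $[0,\tau]$, so Definition \ref{lip} and \eqref{cube} show that $|J-\tilde J|\leq\eta:=Lh+L(1+4m/\delta)\rho$ on $\cU$. Since $u^*$ maximizes $\tilde J$, every $u\in\cU$ satisfies
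\begin{equation}
\label{chain}
J(u)\leq\tilde J(u)+\eta\leq\tilde J(u^*)+\eta\leq J(u^*)+2\eta\leq J(u^+(t))+2\eta+LM_0\delta.
\end{equation}
The last step holds because $v_x(u^+(t))-v_x(u^*)$ is either $0$ or $\pm\delta g_i(x)$ for some $i$. Maximizing over $u$ yields $\Gamma(t)\leq 2\eta+LM_0\delta$, which is \eqref{new}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{orig}]
The first two terms of the bound \eqref{new} sum to at most $L(2+4M_0M_1)(m+1)^3(1+4m\sqrt m/\delta)\varepsilon$, and $2+4M_0M_1\leq 6(M_0+1)(M_1+1)$. The third term is at most $LM_0(m+1)\delta$.
\end{proof}

\section{Proof of Sharpness}
\label{examples}

\begin{proof}[Proof of Theorem \ref{sharp}]
In step 1 of the algorithm, we take the minus sign if $u^0_j\geq 0$ and the plus sign otherwise.

For the first and third numbers in \eqref{lower}, let $\cX=\RR$, $x_0=0$, $f=0$, and $g_1=\cdots=g_m=M_0$. The velocity $M_0\sum_i u_i$ does not depend on the state, so it is learned exactly.

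If $G(\psi,w)=Lw$, the first cycle selects $u^*=\one$. The input at time $h+\varepsilon$ is then $\one-\delta e_1$, and $\Gamma(h+\varepsilon)=LM_0\delta$.

If instead $G(\psi,w)=L|w+T-5h/4|$, where $[0,T]$ is the domain of $\psi$, the first cycle maximizes $|w-h/4|$ and selects $u^*=-\one$. At time $7h/4$ the objective is $L|w+h/2|$, whose maximum over the available velocities is $L(mM_0+h/2)$. The applied velocity lies in $[-mM_0,0]$, where the objective is at most $L(mM_0-h/2)$ because $h\leq M_0$. Thus, $\Gamma(7h/4)\geq Lh$.

For the second number, put
$$N=m+1,\qquad a=\frac{M_0}{2},\qquad\beta=\frac{aM_1m^3\varepsilon}{4\delta},\qquad b(y)=\min\big\{a,\ \beta+M_1\max\{y,0\}\big\}.$$
Let $\cX=\RR^2$, $f(x)=g_1(x)=\cdots=g_m(x)=(a,b(x_1))$, and $G(\psi,w)=Lw_2$. These vector fields are bounded by $M_0$ and are $M_1$-Lipschitz, and
$$v_x(u)=\Big(1+\sum_{i=1}^m u_i\Big)\big(a,b(x_1)\big).$$
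The assumption $M_1N^3\varepsilon\leq\delta\leq 1$ gives $\beta\leq a/4$ and $aM_1N^2\varepsilon\leq a/2$. Hence, $b\geq\beta$ everywhere, $b(y)=\beta$ for $y\leq 0$, and $b(y)=\beta+M_1y$ for $0\leq y\leq aN^2\varepsilon$.

Start at $x_0=\big(-a\varepsilon(1+m(1-\delta)),0\big)$. During the first cycle, the first coordinate of the state is nondecreasing, and it equals $0$ at time $h$. So $b=\beta$ throughout that cycle, the model is exact, and the algorithm selects $u^*=\one$.

The second cycle uses $u^0=\one$ and $u^j=\one-\delta e_j$. The first coordinate moves at speed $aN$ on $I_0$ and at speed $a(N-\delta)$ afterwards. It therefore stays in $[0,aN^2\varepsilon]$, and its mean values on the intervals $I_j$ are
$$y_0=\frac{aN\varepsilon}{2},\qquad y_j=aN\varepsilon+a(N-\delta)\Big(j-\frac12\Big)\varepsilon,\quad j=1,\ldots,m.$$
Let $\tilde v_2$ be the second component of the model built in this cycle. Since $N-\delta\geq m\geq N/2$, for $j\geq 1$ we obtain
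\begin{align*}
\tilde v_2(u^j)-\tilde v_2(u^0)&=(N-\delta)(\beta+M_1y_j)-N(\beta+M_1y_0)\\
&=aM_1\varepsilon\Big(N(N-\delta)-\frac{N^2}{2}+(N-\delta)^2\Big(j-\frac12\Big)\Big)-\delta\beta\\
&\geq aM_1\varepsilon m^2\Big(j-\frac12-\frac m4\Big).
\end{align*}
This is positive whenever $j\geq(m+1)/2$, and there are at least $m/2$ such indices. For each of them, $\tilde v_2$ is strictly decreasing in $u_j$, so the new maximizer has $u^*_j=-1$. This maximizer is applied at time $2h$, when the true optimal input is still $\one$. Using $b\geq\beta$, we conclude that
$$\Gamma(2h)\geq L\beta\sum_{i=1}^m(1-u_i^*)\geq L\beta m=\frac{LM_0M_1m^4\varepsilon}{8\delta},$$
as required.
\end{proof}

\end{document}
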